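# Can Loss Minimization Remove the Inherent Bellman Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation with a realizable function class is statistically easy whenever the incompleteness factor $\beta$ of Zanette (2023) is bounded away from one. The estimator behind this result solves a minimax program, and its computational cost was left open. Practical algorithms instead minimize a sequence of losses. We prove that, for general classes, no such algorithm attains the minimax guarantee for any $\beta>0$. The lower bound is unconditional, and it allows arbitrary adaptive losses, exact global minimization and unlimited side computation. A learner that lists neither a constant fraction of the class nor order $\sqrt{|\mathcal S|}$ states suffers an error of order $\min\{1,\beta\sqrt C/(1-\gamma)\}$, where $C$ is the concentrability coefficient. Averaged fitted Q matches this bound, so the inherent Bellman error is exactly the price of relying on loss minimization. The separation persists with complete trajectories that cover every policy. We then give two ways to remove the error for every $\beta<1$. Convex classes need one extra regression per iteration. Arbitrary finite classes can use a sampler for states, which lets the learner build its own transition model without assuming a model class.

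## 1 Introduction

Off-policy evaluation estimates the value of a policy from data collected by another. With function approximation, it is usually reduced to supervised learning: the algorithm forms a loss, minimizes it over a class $\mathcal F$, and uses the result to form the next loss. Fitted Q (Ernst et al., 2005) is the standard example. Its error bounds contain the *inherent Bellman error*, a term that does not decrease with the sample size, even if $\mathcal F$ contains the true value function (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

**A statistical or a computational obstacle?** Zanette (2023) showed that this term is often statistically unnecessary. Suppose that $\mathcal F$ misses at most a fraction $\beta<1$ of each Bellman error. Then the minimax estimator of Antos et al. (2008) is consistent, and its error grows only by a factor $1/(1-\beta)$. Fitted Q shares this guarantee if it converges, but it need not converge. That paper ends by asking whether there is a statistical-computational trade-off.

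For general classes, NP-hardness alone would be an incomplete answer, because regression is itself often NP-hard. The usual standard is therefore *oracle efficiency*: losses are assumed to be minimizable, and one counts how many must be minimized. We ask whether any reduction of this kind can remove the inherent Bellman error.

**Contribution.** We show that in general none can, and we identify resources that change the answer.

1. **A tight lower bound for all losses.** For every $\beta>0$, loss minimization has an error floor of order $\min\{1,\beta\sqrt C/(1-\gamma)\}$. The floor persists for $\Omega(|\mathcal F|)$ oracle calls, although the sample complexity is logarithmic in $|\mathcal F|$ (Theorem 1). Averaged fitted Q attains it (Proposition 1).
2. **Robustness.** A constant floor remains with trajectory data and all-policy coverage (Theorem 2). For an explicit class with linear-time regression, beating the floor is NP-hard (Theorem 3).
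3. **Two remedies.** For convex classes, the minimax program reduces to least squares (Theorem 4). For arbitrary finite classes, it reduces to loss minimization plus sampling from an energy-based model over states (Theorem 5).

Theorems 1 and 5 give an exponential separation between learners that only fit value functions and learners that can also generate states. Both receive the same data and the same class. Related work is reviewed in Section 4.4, and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and Set-up

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, rewards in $[0,1]$, discount $\gamma$ and known initial distribution $d_0$. The target policy $\pi$ is deterministic. Its action value function is $f^\star$, and its normalized discounted occupancy is $d^\pi$.

Write $f(s,\pi)=f(s,\pi(s))$ and $V(f)=\mathbb E_{s\sim d_0}f(s,\pi)$. The goal is to estimate $V=V(f^\star)$. The class $\mathcal F$ is a closed set of functions $\mathcal S\times\mathcal A\to[0,1]$.

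**Assumption 1 (Realizability).** $f^\star\in\mathcal F$.

**Learning from a dataset.** Except in Theorem 2, the data are $n$ independent tuples $(x,r,s^+)$. Here $x=(s,a)\sim\mu$, and the reward and successor are drawn from the MDP. We set $x^+=(s^+,\pi(s^+))$ and write $P$ and $P_n$ for population and empirical averages. The norm $\|\cdot\|$ is that of $L^2(\mu)$, and $\lesssim$ hides universal constants.

The Bellman operator is $(\mathcal Tf)(x)=\mathbb E[r+\gamma f(x^+)\mid x]$. The concentrability coefficient is $C=\max_x d^\pi(x)/\mu(x)$. The simulation lemma and Jensen's inequality give, for every function $f$,
$$
|V(f)-V|=\frac{|\mathbb E_{d^\pi}(f-\mathcal Tf)|}{1-\gamma}\le\frac{\sqrt C}{1-\gamma}\|f-\mathcal Tf\|. \tag{1}
$$
Let $\mathcal N\le|\mathcal F|$ be the size of a smallest $1/n$-net of $\mathcal F$ in the supremum norm. For a failure probability $\delta$, put $\lambda=\ln(2\mathcal N/\delta)$.

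### 2.2 Minimax Formulation and Incompleteness

Define
$$
\ell(g,f)=(g(x)-r-\gamma f(x^+))^2,\qquad
\widehat{\mathcal M}(f)=P_n\ell(f,f)-\min_{g\in\mathcal F}P_n\ell(g,f).
$$
Fitted Q iterates $f_{t+1}\in\arg\min_gP_n\ell(g,f_t)$. The minimax estimator $\hat f$ minimizes $\widehat{\mathcal M}$.

The inherent Bellman error and the incompleteness factor are
$$
\mathcal I_{\mathcal F}=\sup_{f\in\mathcal F}\min_{g\in\mathcal F}\|g-\mathcal Tf\|,\qquad
\beta=\sup_{f\in\mathcal F}\min_{g\in\mathcal F}\frac{\|g-\mathcal Tf\|}{\|f-\mathcal Tf\|},
$$
with $0/0=0$. Bellman completeness is the case $\beta=0$, and $\mathcal I_{\mathcal F}\le2\beta$ always. The guarantee of Zanette (2023), reproved in Lemma 2, is that with probability $1-\delta$,
$$
|V(\hat f)-V|\lesssim\frac1{(1-\gamma)(1-\beta)}\sqrt{\frac{C\lambda}n}. \tag{2}
$$

## 3 Loss-Minimizing Learners

We want a lower bound that does not depend on the choice of loss, so we let the learner choose any. Write a finite class as an indexed list $\mathcal F=(f_\theta)_{\theta\in\Theta}$.

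**Definition 1 (Minimization oracle).** A call of *arity* $k$ lists state-action pairs $x_1,\dots,x_l$ and specifies an arbitrary function $\Lambda:\Theta^k\times\mathbb R^{k\times l}\to\mathbb R$. The oracle returns the lexicographically first minimizer of
$$
(\theta_1,\dots,\theta_k)\mapsto\Lambda\big(\theta_1,\dots,\theta_k,\,(f_{\theta_i}(x_j))_{i,j}\big),
$$
together with its values $f_{\theta_i}(x_j)$.

**Definition 2 ($(q,m)$-learner).** A $(q,m)$-learner knows $\mathcal S,\mathcal A,\Theta,\gamma,\pi,d_0$, receives the dataset, and accesses $\mathcal F$ through adaptive oracle calls. The arities of its calls sum to at most $q$. The sample size plus the number of distinct listed states is at most $m$. It may randomize, compute without limit, and output any number $\widehat V$.

This model includes:

- fitted Q and residual minimization, with any regularizer or data reweighting;
- joint training of ensembles, and evaluation of any chosen $f_\theta$;
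- saddle-point methods in which players over $\mathcal F$ alternate best responses;
- sampling from a Gibbs posterior on $\mathcal F$, by adding Gumbel noise to the loss of each index.

Losses may use states outside the dataset. Auxiliary classes that do not depend on the problem are free.

**Why the minimax program is different.** Call $g$ a *refuter* of $f$ if $g$ predicts $r+\gamma f(x^+)$ better than $f$ does. When $\beta<1$, every function with nonzero Bellman error has a refuter in $\mathcal F$. The minimax program recognizes $f^\star$ by the *absence* of a refuter.

A minimization oracle is nearly blind to absence, since deleting a function that it does not return leaves its answer unchanged. In our construction, the correct candidate looks like all the others except that its refuter is missing. The learner is then forced to check the candidates one at a time.

## 4 Error Bounds for Loss-Minimizing Learners

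### 4.1 Lower bounds with finite classes

**Theorem 1 (Error floor of loss minimization).** Let $\beta\in(0,1)$, $C\ge12$ and $\gamma\in[1/2,1)$, and let $N,m\ge1$ be integers. For every $(N/20,m)$-learner, there is a realizable problem with one action, $O(m^2)$ states, $|\mathcal F|=6N$, concentrability at most $C$ and incompleteness at most $\beta$, on which
$$
|\widehat V-V|\ge\frac1{42}\min\Big\{1,\frac{\beta\sqrt C}{1-\gamma}\Big\}
$$
with probability at least $1/3$. This holds even if the learner knows $\mu$.

For example, fix $\beta=0.01$, $C=12$ and $\gamma=1/2$, and take $N=m=2^d$. States and indices then have $O(d)$ bits. By (2), $O(d/\epsilon^2)$ samples give accuracy $\epsilon$. Yet a learner with $2^{d-1}$ samples and $2^d/20$ exact minimizations, over $2^{d-1}$ states of its choice, still makes a constant error.

The classical analysis of fitted Q gives a matching upper bound.

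**Proposition 1 (Averaged fitted Q).** Let $\bar f$ be the average of the first $T$ fitted Q iterates. With probability $1-\delta$,
$$
|V(\bar f)-V|\lesssim\frac{\sqrt C}{1-\gamma}\Big(\mathcal I_{\mathcal F}+\sqrt{\frac\lambda n}+\frac1T\Big).
$$

Recall that $\mathcal I_{\mathcal F}\le2\beta$ and that the error never exceeds one. So $1/\beta$ regressions on $\lambda/\beta^2$ samples already reach the floor. Further minimizations improve the worst case by at most a constant factor until their number is of order $|\mathcal F|$.

In Theorem 1, $\mu$ charges unreachable states and misses some of its own successors. Neither feature is needed for the separation.

**Theorem 2 (Trajectories and all-policy coverage).** Let $\beta\in(0,1)$, $N\ge1$ and $m\ge2$. Suppose that each sample is a complete trajectory of a known Markov behavior policy, and let $\mu$ be that policy's occupancy. For every $(N/20,m)$-learner, there is a realizable problem with two actions, $\mathrm{poly}(m)$ states, $|\mathcal F|=6N$, incompleteness at most $\beta$, and
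$$
\frac1{1-\gamma}\lesssim\log^2m,\qquad
\sup_{\pi'}\max_x\frac{d^{\pi'}(x)}{\mu(x)}\lesssim\frac{\log^4m}{\beta^2},
$$
on which $|\widehat V-V|\ge2^{-10}$ with probability at least $1/3$. The supremum is over all policies.

Reading each trajectory at a geometric time gives a tuple from $\mu$, so (2) applies here as well.

Theorems 1 and 2 treat $\mathcal F$ as a black box. The same floor appears for an explicit class if we bound the running time instead.

**Theorem 3 (Easy regression, hard evaluation).** There is a universal $c>0$ with the following property. Fix rational $\beta\in(0,1)$, $C\ge12$ and $\gamma\in[1/2,1)$. There is an explicit family of finite classes such that:

1. Weighted least squares over $\mathcal F$, on any dataset, takes a linear number of arithmetic operations.
2. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\mathrm{poly}(\log|\mathcal F|,\log|\mathcal S|)$ achieves error below $c\min\{1,\beta\sqrt C/(1-\gamma)\}$, with probability $3/4$, on all realizable problems over these classes with concentrability at most $C$ and incompleteness at most $\beta$.

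### 4.2 Removing the error floor

**Convex classes.** Start from any $f_1\in\mathcal F$. In round $t$, compute the fitted Q update $g_t\in\arg\min_gP_n\ell(g,f_t)$ and set $h_t=f_t-g_t$. Then solve a second least-squares problem, on $2n$ points:
$$
f_{t+1}\in\arg\min_{f\in\mathcal F}P_n\Big[\big(f(x)-f_t(x)+\tfrac14h_t(x)\big)^2+\big(f(x^+)-f_t(x^+)-\tfrac\gamma4h_t(x)\big)^2\Big]. \tag{3}
$$
After $T$ rounds, return the iterate $\tilde f$ with the smallest value of $\widehat{\mathcal M}(f_t)=P_n[\ell(f_t,f_t)-\ell(g_t,f_t)]$.

**Theorem 4 (Convex classes).** If $\mathcal F$ is convex and $\beta<1$, then with probability $1-\delta$,
$$
|V(\tilde f)-V|\lesssim\frac{\sqrt C}{(1-\gamma)(1-\beta)}\sqrt{\frac\lambda n+\frac1T}.
$$

Thus $2n$ regressions recover (2), whether or not fitted Q converges.

**Arbitrary finite classes.** A *state sampler* takes functions $f_1,\dots,f_t\in\mathcal F$ and reals $c_1,\dots,c_t$. It draws $s\in\mathcal S$ with probability proportional to $\exp(\sum_jc_jf_j(s,\pi))$. We use it to replace the inner minimization in $\widehat{\mathcal M}$ by the prediction of a learned model.

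First replace each reward by an independent Bernoulli variable with that mean. This leaves $\mathcal T$ unchanged. For an outcome $o=(r,s^+)\in\{0,1\}\times\mathcal S$, put $B_f(o)=r+\gamma f(s^+,\pi)$. For each data point $(x_i,o_i)$, maintain a distribution $\rho_{t,i}$ over outcomes, initially uniform. Round $t$ has four steps.

1. Draw $\lceil2n^2\ln(6nT|\mathcal F|/\delta)\rceil$ outcomes from each $\rho_{t,i}$. Let $a_{t,i}(f)$ be the average of $B_f$ over them.
2. Choose $f_t\in\mathcal F$ to minimize
$$
\Lambda_t(f)=\frac1n\sum_i\Big[(f(x_i)-B_f(o_i))^2-(a_{t,i}(f)-B_f(o_i))^2\Big].
$$
3. Choose $g_t\in\arg\min_gP_n\ell(g,f_t)$.
4. Set $\rho_{t+1,i}(o)\propto\rho_{t,i}(o)\exp\big\{(g_t(x_i)-a_{t,i}(f_t))\,B_{f_t}(o)\big\}$.

Return the iterate $\tilde f$ with the smallest $\widehat{\mathcal M}(f_t)$. Steps 2 and 3 are oracle calls of arity one. Each $\rho_{t,i}$ is the product of a Bernoulli law and a law that the state sampler can draw from.

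**Theorem 5 (A learned model replaces the inner minimization).** Let $\mathcal F$ be any finite class with $\beta<1$. With probability $1-\delta$,
$$
|V(\tilde f)-V|\lesssim\frac{\sqrt C}{(1-\gamma)(1-\beta)}\sqrt{\frac{\ln(2|\mathcal S|)}T+\frac{T\ln(2|\mathcal F|/\delta)}n}.
$$

Balancing the two terms gives an $n^{-1/4}$ rate with no floor. The numbers of samples, minimizations and generated states depend only polylogarithmically on $|\mathcal F|$ and $|\mathcal S|$. The learned model need not approximate the true dynamics. It only has to predict the backups of the iterates as well as their refuters do.

### 4.3 Comparison with existing guarantees

The table shows the worst-case error that remains with a large sample, for $0<\beta<1$.

| Access to $\mathcal F$ | Class | Remaining error | Source |
|---|---|---|---|
| Minimax program | arbitrary | $0$ | Zanette (2023) |
| Least squares | arbitrary | $O(\min\{1,\beta\sqrt C/(1-\gamma)\})$ | classical; Proposition 1 |
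| Every loss | finite | $\Omega(\min\{1,\beta\sqrt C/(1-\gamma)\})$ | Theorem 1 |
| Least squares | convex | $0$ | Theorem 4 |
| Losses and a state sampler | finite | $0$ | Theorem 5 |

Both budgets in Theorem 1 are necessary. With $q=|\mathcal F|$, the learner can read the whole class on the data and solve the minimax program. With $m=n+|\mathcal S|$, it can implement the state sampler by enumeration and apply Theorem 5.

The results also explain why $\beta=0$ is special. Since $\mathcal T$ is affine, the convex hull of a complete class is complete, and averaging does no harm. A positive $\beta$ compares the approximation error with the Bellman error. Averaging can cancel the second while preserving the first, so a bound on $\beta$ need not pass to the convex hull.

### 4.4 Further comparison with existing literature

**Computational lower bounds.** Kane et al. (2022) prove NP-hardness for control with linear optimal values. Such a result does not exclude oracle-efficient algorithms. Dann et al. (2018) show that one particular algorithm, OLIVE, has no efficient implementation with standard oracles unless $\mathsf P=\mathsf{NP}$.

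The closest results are those of Golowich et al. (2024) and Rohatgi & Foster (2025). They separate online exploration from specific regression oracles, chiefly under cryptographic assumptions. Theorem 1 concerns the evaluation of one policy, covers every loss, and determines the attainable error.

Hazan & Koren (2016) prove $\widetilde\Omega(\sqrt N)$ lower bounds for online learning and for solving games with best-response oracles. Hardness of a generic game does not imply hardness of evaluation, since an estimator can bypass the game. The search for an unrefuted candidate is familiar from oracle separations in the polynomial hierarchy (Baker & Selman, 1979).

**Statistical lower bounds.** We hide a sign in a random subset of states, following Foster et al. (2022). The trajectory gadget adapts the aggregation and resampling ideas of Jia et al. (2024). Their problems are hard for every estimator. Ours must remain easy for the minimax estimator, with $\beta$ arbitrarily small for every member of the class.

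**Algorithms.** Update (3) is a fitted form of gradient-corrected TD (Sutton et al., 2009), and its analysis resembles that of projection methods for variational inequalities (Solodov & Tseng, 1996). Dikkala et al. (2020) give oracle reductions for convex conditional moment problems.

The model update in Theorem 5 draws on boosting-based simulation and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018) and on value-aware model learning (Farahmand, 2018). Its generalization step is a description-length argument (Dwork et al., 2015). Sun et al. (2019) separate model-based from model-free learning statistically, given a realizable model class.

**Additional literature.** Recent guarantees without completeness use linear structure (Amortila et al., 2026), a realizable occupancy ratio (van der Laan & Kallus, 2026), or small moment-matching weights (Li & Jiang, 2026). These are different conditions from $\beta<1$. Xi & Xie (2026) show that cycling worsens the horizon dependence of fitted Q-iteration under completeness. Their bound concerns that particular algorithm.

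## 5 Conclusion

When $\beta<1$, the inherent Bellman error is a computational obstacle. The data contain enough information to remove it, but for general classes no short sequence of loss minimizations can do so. Convexity removes the obstacle, and so does a generative model built from the value functions themselves.

Our hard classes are constructed for the purpose, and the results do not imply hardness for any particular neural architecture. Theorem 5 is an oracle reduction, and its primitives can be expensive. We do not know whether its rate can be improved to $n^{-1/2}$, or whether $\log|\mathcal S|$ can be removed from its sample complexity.

# Appendix

- Appendix A contains the main lower-bound argument.
- Appendix B applies it to prove Theorems 1 and 2, and then proves Theorem 3.
- Appendix C proves the upper bounds.
- Appendix D contains three technical lemmas.

## A Main Analysis

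**Normalization.** In Appendices A and B, functions take values in $[-\frac12,\frac12]$. An *absorbing state of value $v$* loops forever with reward $(1-\gamma)v$, where $|v|\le\frac12$. All other rewards are zero. Adding $\frac12$ to every function and $\frac{1-\gamma}2$ to every reward restores the conventions of Section 2 and leaves every difference $g-\mathcal Tf$ unchanged.

### A.1 Setting up the proof

Both constructions follow one template. Fix $K\ge20m^2$ and $\Delta\in(0,\frac12]$. The state space contains sets $X$ and $Y$ with $|X|=K$ and $|Y|=2K$. Let $p:Y\to X$ be a two-to-one map. From $s\in X$, every action leads to a uniform element of $p^{-1}(s)$. Call $u:Y\to\{\pm1\}$ *balanced* if it takes opposite signs on each fibre of $p$.

For every $p$, sign $b$ and balanced $u$, the template specifies an MDP $M(p,b,u)$, which may involve further independent randomness. It also specifies functions $\Phi_{b,u}$ and $\Gamma_{b,w}$ for all signs $b$, all $u:Y\to\{\pm1\}$ and all $w:X\to\{\pm1\}$. These functions depend only on their subscripts. We require four properties.

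- **(P1) Shape.** On $X$, we have $\Phi_{b,u}=0$ and $\Gamma_{b,w}=\gamma\Delta w$. For $y\in Y$, we have $\Phi_{b,u}(y,\pi)=\Delta u(y)$ and $\Gamma_{b,w}(y,\pi)=0$. At each state, $\Phi_{b,u}$ depends on at most one coordinate of $u$, and the state determines that coordinate.
- **(P2) Value.** In $M(p,b,u)$, we have $f^\star=\Phi_{b,u}$ and $V=b\epsilon_0$, for a fixed $\epsilon_0>0$.
- **(P3) Uninformative data.** An *ideal dataset* can be generated without knowing $b$ or $u$, by evaluating $p$ at no more than $n$ points. For every $(p,b,u)$, its law is within total variation $1/15$ of the law of the real dataset, averaged over the further randomness.
- **(P4) Small residual outside $X$.** Let $\{f,g\}=\{\Phi_{b',u'},\Gamma_{b',w}\}$, in either order, for any $b',u',w$. In $M(p,b,u)$,
$$
\|(g-\mathcal Tf)\mathbf 1_{\mathcal S\setminus X}\|\le\beta\gamma\Delta\sqrt{\mu(X)}.
$$

**Proposition 2 (The missing refuter).** Assume (P1)–(P4). For every $(N/20,m)$-learner, there are an MDP from the template and a realizable class of size $6N$ with incompleteness at most $\beta$, on which $|\widehat V-V|\ge\epsilon_0$ with probability at least $1/3$.

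### A.2 The random class

The index set is the disjoint union of the *candidates* $I=\{\pm1\}\times[N]$ and the *slots* $J=\{\pm1\}\times[2N]$. Write $b_i$ for the sign of an index $i$. Draw the following objects independently and uniformly:

- the map $p$;
- patterns $w_i$ for $i\in I$ and $w'_j$ for $j\in J$, all in $\{\pm1\}^X$;
- a sign-preserving injection $\iota:I\to J$;
- a candidate $i^\star\in I$.

Given $p$, draw a uniform balanced $u^\star$. Put $b^\star=b_{i^\star}$ and $j^\star=\iota(i^\star)$. The MDP is $M(p,b^\star,u^\star)$, and the class is as follows.

| Index | Function |
|---|---|
| candidate $i^\star$ | $\Phi_{b^\star,u^\star}$ |
| candidate $i\ne i^\star$ | $\Phi_{b_i,\,w_i\circ p}$ |
| slot $\iota(i)$ with $i\ne i^\star$ | $\Gamma_{b_i,w_i}$ |
| every other slot $j$, including $j^\star$ | $\Gamma_{b_j,w'_j}$ |

The class is realizable by (P2).

To bound its incompleteness, first let $f$ be candidate $i\ne i^\star$. On $X$ we have $f=0$ and $\mathcal Tf=\gamma\Delta w_i$. Hence $\|f-\mathcal Tf\|\ge\gamma\Delta\sqrt{\mu(X)}$. The function $g$ in slot $\iota(i)$ agrees with $\mathcal Tf$ on $X$, so (P4) gives $\|g-\mathcal Tf\|\le\beta\|f-\mathcal Tf\|$.

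Next let $f$ occupy a slot. On $X$ we have $|f|=\gamma\Delta$ and $\mathcal Tf=0$. The same argument applies, with $g$ any candidate of the same sign.

### A.3 Four experiments

If $|\widehat V-V|<\epsilon_0$, then $b^\star\widehat V>0$. We bound the probability of this last event by modifying the experiment three times.

- **Experiment 0** is the real one.
- **Experiment 1** replaces the data by the ideal dataset.
- **Experiment 2** also replaces $u^\star$ by $w_{i^\star}\circ p$ in candidate $i^\star$.
- **Experiment 3** also places $\Gamma_{b^\star,w_{i^\star}}$ in slot $j^\star$.

The modified experiments need not correspond to realizable problems. In each of them, we stop the learner, with output zero, before any call that would exceed its budgets. Put $q=N/20$.

**From 0 to 1.** By (P3), the probability changes by at most $1/15$.

**From 1 to 2.** Let $u$ be the pattern of candidate $i^\star$. Condition on $i^\star$, $\iota$, $(w_i)_{i\ne i^\star}$, $(w'_j)_j$, and the coins of the learner and of the data generator. By (P1) and (P3), the whole run, including the oracle's answers, can be simulated by revealing $(p(y),u(y))$ at no more than $m$ adaptively chosen points $y$.

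Suppose that $t<m$ points have been revealed, all in different fibres. In both experiments their $u$-values are independent fair signs, whatever $p$ is. So $p$ remains uniform among the consistent maps. A new point shares a fibre with an earlier one with probability $t/(2K-t)\le t/K$. Otherwise, in both experiments, its image is uniform among the unseen elements of $X$ and its $u$-value is a fresh fair sign.

The runs can therefore be coupled to agree except with probability $m^2/(2K)\le1/40$.

**From 2 to 3.** Use the same randomness in both experiments. The two classes differ only at $j^\star$.

We claim that the runs coincide if neither ever receives $j^\star$ from the oracle. Indeed, equal histories lead to the same call. If both answers avoid $j^\star$, each is the first minimizer among the tuples that avoid $j^\star$. On those tuples the two objectives are equal, so the answers are equal. The claim follows by induction.

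Each run receives at most $q$ indices. The run in Experiment 3 does not depend on $i^\star$. Given this run and $\iota$, the slot $j^\star$ is uniform among $2N$ slots, so it is received with probability at most $q/(2N)$.

The run in Experiment 2 depends on $\iota$ only through its restriction to $I\setminus\{i^\star\}$. Given this restriction and all the other randomness, $j^\star$ is uniform among the $N+1$ remaining slots of sign $b^\star$. It is received with probability at most $q/(N+1)$.

Thus the runs differ with probability at most $3q/(2N)=3/40$.

**Putting together the pieces.** In Experiment 3, $b^\star$ is a fair sign independent of $\widehat V$. In Experiment 0, therefore,
$$
\Pr(b^\star\widehat V>0)\le\frac12+\frac3{40}+\frac1{40}+\frac1{15}=\frac23.
$$
Some realization of the MDP and the class then has failure probability at least $1/3$. This proves Proposition 2. ∎

## B Proofs of the Lower Bounds

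### B.1 Proof of Theorem 1

Set $K=20m^2$, $\Delta=\frac12$ and
$$
\epsilon=\min\Big\{\frac16,\frac{\beta\sqrt C}{7(1-\gamma)}\Big\}.
$$

**The MDP.** There is one action. Each $y\in Y$ is absorbing with value $u(y)/2$. Besides $X$ and $Y$, there are:

- the initial state $s_0$;
- a set $U$ of $3K$ states, with a uniformly random subset $H$ of size $K$;
- absorbing states $e_+,e_-,e_0$ with values $\epsilon,-\epsilon,3b\epsilon$.

From $s_0$, the process moves to a uniform state of $H$. A state of $U$ stays in place with probability $\gamma$ and otherwise exits. States in $H$ exit to $e_b$. States in $U\setminus H$ exit to $e_{-b}$ or $e_0$ with equal probability.

Both kinds of exit have mean value $b\epsilon$. The value is therefore $\gamma b\epsilon/(1+\gamma)$ throughout $U$, and $\gamma^2b\epsilon/(1+\gamma)$ at $s_0$. Let $\phi_b$ denote this value function on $\{s_0,e_+,e_-,e_0\}\cup U$. It does not depend on $H$.

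Let $\Phi_{b,u}$ and $\Gamma_{b,w}$ equal $\phi_b$ on these states, and define them on $X\cup Y$ by (P1). For balanced $u$, the true value on $X$ is zero. So (P2) holds with $\epsilon_0=\gamma^2\epsilon/(1+\gamma)\ge\epsilon/6$.

**The data distribution.** Give mass $1/C$ to each of $s_0,e_+,e_-$. Spread mass $3/C$ uniformly over $U$, and the remaining mass $1-6/C\ge\frac12$ uniformly over $X$. The target policy visits only $s_0$, $H$ and $e_b$. On $H$ we have $d^\pi\le1/K=C\mu$. Hence the concentrability is at most $C$.

**Verifying (P3).** A tuple that starts in $X$ has the form $(p(y),0,y)$ with $y$ uniform. The rewards at $e_0$ and on $Y$ are never observed. An exit from a uniform state of $U$ is uniform on $\{e_+,e_-,e_0\}$, for either $b$.

In the ideal dataset, use this exit law and make every draw from $U$ independent and uniform, including the successors of $s_0$. Each tuple involves at most one such draw. By Lemma 1, the total variation distance is at most $n^2/K\le1/20$.

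**Verifying (P4).** On the support of $\mu$ outside $X$, we have $g-\mathcal Tf=\phi_{b'}-\mathcal T\phi_{b'}$. This is zero if $b'=b$. If $b'=-b$, it is zero at $s_0$ and $e_\pm$. It equals $-2\gamma(1-\gamma)b\epsilon$ on $H$ and $\gamma(1-\gamma)b\epsilon$ on $U\setminus H$. Its norm is
$$
\gamma(1-\gamma)\epsilon\sqrt{6/C}. \tag{4}
$$
This is at most $\beta\gamma\sqrt6/7\le\beta\gamma/\sqrt8\le\beta\gamma\Delta\sqrt{\mu(X)}$.

Proposition 2 now gives an error of at least $\epsilon/6$, which proves the theorem. ∎

### B.2 Proof of Theorem 2

Let $L\ge10$ be the least integer with $30m(L+2)\le2^L$, so that $L\lesssim\log m$. Set
$$
\gamma=1-L^{-2},\qquad K=30m^2L^2(L+1)^2,\qquad v_h=\big((1-2/L)\gamma^{L+1}\big)^{L-h}.
$$
The actions are $0$ and $1$, and the target policy always plays $0$. There are absorbing states $e_+,e_-,e_0$ with values $\frac12,-\frac12,0$.

**A gadget that hides a sign $\sigma$.** For each stage $h\in[L]$, take a pool $U_h$ of $LK$ labels and a uniformly random subset $H_h$ of size $K$. Let $\nu_h$ be the law that is uniform on $U_h$ with probability $2^{1-h}$, and otherwise equals a symbol $\bot$.

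The states are triples $(h,l,z)$ with $0\le l\le L$ and $z\in U_h\cup\{\bot\}$. The gadget is entered at $(1,0,z)$ with $z\sim\nu_1$. For $l<L$, action $0$ leads to $(h,l+1,z)$, and action $1$ leads to $(h,l+1,z')$ with $z'\sim\nu_h$.

For $l=L$ the action is irrelevant. If $h<L$, the transitions are as follows.

- If $z=\bot$, move to $(h+1,0,\bot)$.
- If $z\in H_h$, move to $e_\pm$ with probability $(1\pm\sigma v_h)/2$.
- If $z\in U_h\setminus H_h$, move to $e_\pm$ with probability $\frac{1\mp\sigma v_h}{2(L-1)}$. Otherwise move to $(h+1,0,z')$ with $z'$ uniform on $H_{h+1}$.

From $(L,L,z)$, move to $e_0$ if $z=\bot$ and to $e_\sigma$ otherwise.

Backward induction gives the target policy's action values:
$$
f^\star((h,l,z),0)=\tfrac\sigma2\gamma^{L-l+1}v_h\mathbf 1\{z\ne\bot\},\qquad
f^\star((h,l,z),1)=2^{1-h}\tfrac\sigma2\gamma^{L-l+1}v_h\quad(l<L). \tag{5}
$$
The only nontrivial case is $l=L$, $h<L$ and $z\in U_h\setminus H_h$. It follows from the identity
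$$
-\frac{v_h}{L-1}+\frac{L-2}{L-1}\gamma^{L+1}v_{h+1}=v_h.
$$
The values (5) do not depend on the sets $H_h$. An action that enters the gadget has value $\sigma\Delta$, where
$$
\Delta=\tfrac12\gamma^{L^2+L+1}(1-2/L)^{L-1}\ge2^{-9}.
$$
The bound uses $(1-1/k)^k\ge1/4$ for $k\ge2$.

**The MDP.** The initial state is $s_0$ with probability $\frac12$, and is otherwise uniform on $X$. Call $s_0$ and the states of $Y$ *gates*. At a gate, action $1$ leads to $e_0$. Action $0$ enters an independent private copy of the gadget, with sign $b$ at $s_0$ and sign $u(y)$ at $y$.

The behavior policy is uniform except at gates, where it plays $0$ with probability
$$
\eta=\beta^2\gamma^2\Delta^2(1-\gamma)/2.
$$

Let $\Phi_{b,u}$ be zero on $X$ and equal to the action values just computed elsewhere. Let $\Gamma_{b,w}$ equal $\gamma\Delta w$ on $X$ and zero elsewhere. Then (P1) and (P2) hold with $\epsilon_0=\Delta/2\ge2^{-10}$.

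**Verifying (P4).** The residual $g-\mathcal Tf$ is at most one in absolute value. It vanishes at $e_0$ and at gates under action $1$. Every other pair outside $X$ is visited only by trajectories that play $0$ at a gate, so these pairs have total $\mu$-mass at most $\eta$. Since $\mu(X)=(1-\gamma)/2$, property (P4) follows.

**Verifying (P3).** The *skeleton* of a trajectory records everything except the labels, of which it keeps only whether they equal $\bot$. The dataset draws at most $nL(L+1)$ labels. By Lemma 1, it is within total variation $1/30$ of its skeletons filled in with an independent uniform label at each draw.

Suppose that action $1$ was played at some position $l<L$ of a stage $h<L$, and that the stage ends with $z\ne\bot$. Given the skeleton so far, $z\in H_h$ has probability $1/L$. The process therefore moves to $e_+$, to $e_-$, or to the next stage with probabilities $1/L$, $1/L$ and $1-2/L$, whatever $\sigma$ is.

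Define the ideal skeleton to use these probabilities whenever a stage $h<L$ ends with $z\ne\bot$, and to move to $e_0$ after stage $L$. It can be coupled with the real skeleton unless some stage has no redraw, or the last redraw of stage $L$ differs from $\bot$. These events have total probability at most $(L+2)2^{-L}$ per trajectory, and hence at most $1/30$ for the dataset. This proves (P3).

**Concentrability.** Each gadget state can be visited at only one time. So it suffices to compare visit probabilities. Condition on entering a given gadget.

A policy can obtain $z\in U_h$ in two ways. It can draw $z$ in one of at most $L+1$ draws from $\nu_h$. Or it can receive $z$ from the previous stage, which requires a draw from $\nu_{h-1}$ that differs from $\bot$. So any policy visits $(h,l,z)$ with probability at most
$$
(L+1)\nu_h(z)+(L+1)2^{2-h}/K=(L+1)(2L+1)\nu_h(z).
$$
The final bound also holds for $z=\bot$, which is unreachable for $h=1$ and has $\nu_h(\bot)\ge\frac12$ for $h\ge2$.

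The behavior policy leaves the gadget before stage $L$ with probability at most
$$
\sum_{h<L}\big(2^{-L}+2^{1-h}\cdot2/L\big)\le L2^{-L}+4/L\le\tfrac12.
$$
For $l\ge1$, it therefore visits $((h,l,z),a)$ with probability at least $\nu_h(z)/8$, by redrawing at position $l-1$ and then playing $a$.

Removing the conditioning costs a factor $1/\eta$. The ratio is at most $2$ on $X$ and at most $1/\eta$ at gates. Absorbing states and states with $l=0$ are entered only from pairs already treated, so they cost one further factor of $2$ for the action.

Thus every policy has concentrability at most $16(L+1)(2L+1)/\eta\lesssim L^4/\beta^2$. Proposition 2 completes the proof. ∎

### B.3 Proof of Theorem 3

We use the PCP theorem (Arora et al., 1998) in the following form. There are a constant $\alpha>0$ and a polynomial-time map from Boolean formulas to 3-CNF formulas. Satisfiable inputs give satisfiable outputs. For an unsatisfiable input, every assignment violates at least an $\alpha$ fraction of the output clauses.

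Suppose that we are given formulas $\psi_+$ and $\psi_-$, and that exactly one of them, $\psi_b$, is satisfiable. Apply the map to both. Introduce a sign variable $b'$, and add the literal "$b'\ne\pm1$" to each clause of $\psi_\pm$. All clauses can now be satisfied with $b'=b$. Every assignment with $b'=-b$ violates an $\alpha$ fraction of the clauses of $\psi_{-b}$.

**The class.** Keep $s_0,U,e_\pm,e_0$ and their masses from Section B.1. Take $K$ exponential in the input length, and take a rational $\epsilon$ between one half of $\min\{1/6,\beta\sqrt{\alpha C}/(90(1-\gamma))\}$ and that value itself.

Let $X$ contain a state $x_j$ for each clause $j$. Let $Y$ contain a state $y_j$ for each clause and a state $y_\omega$ for each possible literal $\omega$. A function is specified by an assignment, including $b'$, and by integers $t_j\in\{0,\dots,9\}$. It equals $\phi_{b'}$ on the retained states, and
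$$
f(y_\omega)=\tfrac12\mathbf 1\{\omega\text{ is true}\},\qquad f(y_j)=\tfrac12\mathbf 1\{t_j=0\},\qquad f(x_j)=\gamma t_j/18.
$$
The value at each state depends on one parameter, which has at most ten possible values. Weighted least squares therefore separates over the parameters. This proves the first claim.

**The MDP.** From $x_j$, move to each of the four literal states of clause $j$ with probability $2/9$, and to $y_j$ with probability $1/9$. If $k_j$ of these literals are true, then
$$
(\mathcal Tf)(x_j)=\gamma t'_j/18,\qquad t'_j=2k_j+\mathbf 1\{t_j=0\}\in\{0,\dots,9\}.
$$
Make the states of $Y$ absorbing, with the values given by a satisfying assignment and $t_j=2k_j$. The class is then realizable. Distribute the mass of $X$ by choosing one of the two formulas and then one of its clauses, both uniformly. The concentrability is still at most $C$.

Given $f$, let $g$ have the same assignment and the integers $t'_j$. Then $g=\mathcal Tf$ on $X$. If $b'=b$, then $\|g-\mathcal Tf\|=0$.

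If $b'=-b$, then $\|g-\mathcal Tf\|$ equals (4). In this case $t'_j\ne t_j$ for every violated clause, and these clauses have mass at least $\alpha/4$. Hence $\|f-\mathcal Tf\|\ge\gamma\sqrt\alpha/36$. Since $36\sqrt6<90$, the incompleteness is at most $\beta$.

**The reduction.** The ideal dataset can be generated from the formulas without knowing $b$. For large inputs, it is within total variation $n^2/K\le1/20$ of the real one. An algorithm with error below $\epsilon/6$ thus recovers $b$ with probability at least $7/10$, and repetition amplifies this probability.

As in Even et al. (1984), this solves SAT. Fix the variables one at a time, applying the procedure to the two restrictions of the current formula. If both are satisfiable, either answer will do. Checking the final assignment makes the error one-sided, so $\mathsf{NP}=\mathsf{RP}$. ∎

## C Proofs of the Upper Bounds

We return to the normalization of Section 2. Let $g_f$ minimize $\|g-\mathcal Tf\|$ over $g\in\mathcal F$, and let $\xi=r+\gamma f^\star(x^+)-f^\star(x)$.

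### C.1 Proof of Proposition 1

Apply Lemma 2(a) with $f=f_t$, $g=f_{t+1}$, $g'=g_{f_t}$ and $\kappa=1/8$. The empirical term is nonpositive, and $\|g-g'\|\le2\|g-\mathcal Tf_t\|$. Hence, for all $t$,
$$
\|f_{t+1}-\mathcal Tf_t\|^2\lesssim\mathcal I_{\mathcal F}^2+\lambda/n.
$$
Since $\mathcal T$ is affine,
$$
\bar f-\mathcal T\bar f=\frac1T\sum_{t=1}^T(f_{t+1}-\mathcal Tf_t)+\frac{f_1-f_{T+1}}T.
$$
The triangle inequality and (1) finish the proof. ∎

### C.2 Proof of Theorem 4

Define
$$
D_t=P_n\big[(f_t-f^\star)(x)^2+(f_t-f^\star)(x^+)^2\big]\le2.
$$
Update (3) is a Euclidean projection onto a convex set that contains the values of $f^\star$. It cannot increase the distance to those values. Writing $h=h_t(x)$ and using $(1+\gamma^2)/16\le1/8$, we get
$$
D_{t+1}\le D_t-\tfrac12P_n\Big[h\big((f_t-f^\star)(x)-\gamma(f_t-f^\star)(x^+)\big)\Big]+\tfrac18P_nh^2.
$$

The expression multiplying $h$ equals $e_t+\xi$, where $e_t=f_t(x)-r-\gamma f_t(x^+)$. Also,
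$$
\widehat{\mathcal M}(f_t)=P_n[e_t^2-(e_t-h)^2]=P_n[2he_t-h^2].
$$
Substituting, and setting $u_t=-h/2$, gives
$$
D_{t+1}\le D_t-\tfrac14\widehat{\mathcal M}(f_t)+\tfrac12P_n[2u_t\xi-u_t^2].
$$

Apply Lemma 3 to $u=(g-f)/2$ for all pairs $f,g$ in the net. Passing from the net to $\mathcal F$ costs $O(1/n)$. So with probability $1-\delta/2$, the last term is $O(\lambda/n)$ for every $t$.

Summing over $t$ gives $\widehat{\mathcal M}(\tilde f)\lesssim1/T+\lambda/n$. Lemma 2(b) completes the proof. ∎

### C.3 Proof of Theorem 5

Abbreviate $a_i=a_{t,i}(f_t)$, $B_i=B_{f_t}(o_i)$ and $v_i=g_t(x_i)-a_i$. Adding and subtracting $(a_i-B_i)^2$ gives the identity
$$
\widehat{\mathcal M}(f_t)=\Lambda_t(f_t)+\frac1n\sum_i\big[2v_i(B_i-a_i)-v_i^2\big]. \tag{6}
$$
We bound the two terms in turn.

**The first term is small by realizability.** With $u_i=a_{t,i}(f^\star)-f^\star(x_i)$,
$$
\Lambda_t(f_t)\le\Lambda_t(f^\star)=\frac1n\sum_i(2u_i\xi_i-u_i^2).
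$$
Drive the sampler by independent seeds that are fixed in advance. Given the seeds and $x_1,\dots,x_n$, the numbers $u_i$ are determined by the sequence $(f_1,g_1,\dots,f_{t-1},g_{t-1})$. This is because Steps 1 and 4 never use the observed outcomes $o_i$.

Over all $t\le T$, there are at most $T|\mathcal F|^{2T}$ possible sequences. Apply Lemma 3 to each fixed sequence and take a union bound. With probability $1-\delta/3$, for all $t\le T$,
$$
\Lambda_t(f_t)\le\frac2n\ln\frac{3T|\mathcal F|^{2T}}\delta. \tag{7}
$$

**The second term is a gain in likelihood.** Conditionally on the past, apply Hoeffding's inequality to the draws in Step 1. With probability $1-\delta/3$,
$$
|a_{t,i}(f)-\mathbb E_{\rho_{t,i}}B_f|\le1/n\qquad\text{for all }t,\ i\text{ and }f\in\mathcal F.
$$
We have $B_{f_t}\in[0,2]$ and $|v_i|\le2$. On this event, Hoeffding's lemma gives
$$
\ln\frac{\rho_{t+1,i}(o_i)}{\rho_{t,i}(o_i)}
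=v_iB_i-\ln\mathbb E_{\rho_{t,i}}e^{v_iB_{f_t}}
\ge v_i(B_i-a_i)-\frac{v_i^2}2-\frac2n.
$$
The left side telescopes over $t$. Its sum is at most $\ln(2|\mathcal S|)$, because $\rho_{1,i}$ is uniform and $\rho_{T+1,i}(o_i)\le1$.

Combining this with (6) and (7),
$$
\widehat{\mathcal M}(\tilde f)\le\frac1T\sum_{t=1}^T\widehat{\mathcal M}(f_t)
\le\frac{2\ln(2|\mathcal S|)}T+\frac4n+\frac2n\ln\frac{3T|\mathcal F|^{2T}}\delta.
$$
Lemma 2(b), applied with failure probability $\delta/3$, completes the proof. ∎

## D Technical Results

**Lemma 1 (Hidden subsets).** Split each of several disjoint pools, independently and uniformly, into two parts of prescribed sizes, each at least $K$. Choose a sequence of at most $R$ part names, independently of the splits. For each name, draw a label uniformly from that part, independently given the splits.

Conditionally on the sequence of names, the labels are within total variation $R^2/K$ of independent uniform draws from the corresponding whole pools.

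*Proof.* Realize each split as the image of a fixed split under a uniform permutation. Each label is then the image of an independent uniform index in a fixed part. The indices are distinct except with probability $R^2/(2K)$. Given that they are distinct, their images are uniform among sequences without repetition. That law is within $R^2/(2K)$ of independent uniform sampling. ∎

In Appendix B, a uniform draw from a whole pool is made by first drawing the name of the part. Transitions and behavior policies depend on a label only through that name, so the independence hypothesis holds.

**Lemma 2 (From the empirical objective to the prediction error).** Each of the following statements holds with probability $1-\delta$.

(a) For a fixed $\kappa\in(0,1]$, a universal constant $c_0$, and all $f,g,g'\in\mathcal F$,
$$
\|g-\mathcal Tf\|^2-\|g'-\mathcal Tf\|^2\le P_n[\ell(g,f)-\ell(g',f)]+\kappa\|g-g'\|^2+\frac{c_0\lambda}{\kappa n}.
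$$

(b) If $\beta<1$, then for all $f\in\mathcal F$,
$$
|V(f)-V|\lesssim\frac{\sqrt C}{(1-\gamma)(1-\beta)}\sqrt{\widehat{\mathcal M}(f)+\frac\lambda n}.
$$

*Proof.* We follow the finite-class argument of Zanette (2023).

For (a), the left side equals $P[\ell(g,f)-\ell(g',f)]$, since the conditional variances cancel. We also have $|\ell(g,f)-\ell(g',f)|\le4|g(x)-g'(x)|\le4$. Bernstein's inequality, with a union bound over triples in the net, bounds the deviation by a constant times $\|g-g'\|\sqrt{\lambda/n}+\lambda/n$. The arithmetic-geometric mean inequality gives (a) on the net. Passing to $\mathcal F$ costs $O(1/n)$.

For (b), take $g=f$, $g'=g_f$ and $\kappa=(1-\beta^2)/8$. The left side of (a) is at least $(1-\beta^2)\|f-\mathcal Tf\|^2$. The empirical term is at most $\widehat{\mathcal M}(f)$, and $\|f-g_f\|\le2\|f-\mathcal Tf\|$. Therefore
$$
\frac{1-\beta^2}2\|f-\mathcal Tf\|^2\le\widehat{\mathcal M}(f)+\frac{8c_0\lambda}{(1-\beta^2)n}.
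$$
Since $\widehat{\mathcal M}(f)\ge0$, the claim follows from (1). ∎

Taking $f=g'=f^\star$ and $\kappa=1$ in (a) gives $\widehat{\mathcal M}(f^\star)\lesssim\lambda/n$. Together with (b), this recovers (2).

**Lemma 3 (Offset inequality).** Let $u_1,\dots,u_n$ be functions of $x_1,\dots,x_n$ and of randomness independent of the data. With probability $1-\delta$,
$$
\frac1n\sum_i(2u_i\xi_i-u_i^2)\le\frac{2\ln(1/\delta)}n.
$$

*Proof.* Condition on $x_1,\dots,x_n$ and on the extra randomness. The variables $\xi_i$ are then independent and centered, and each lies in an interval of length two. Hoeffding's lemma gives $\mathbb E\exp\sum_i(u_i\xi_i-u_i^2/2)\le1$. Markov's inequality finishes the proof. ∎
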